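# Spectral complexity gives ReLU networks their own scaling laws on the perceptron task

Claude

*Autonomous unpublished manuscript*

## Abstract

The test error of deep networks, plotted against their spectral complexity, resembles that of a perceptron plotted against its norm. We ask whether the exponents agree when both models learn the same task. We study fully connected ReLU networks with free biases that minimize the logistic loss under a bound on spectral complexity. The $P$ inputs are uniform in a ball of fixed dimension $N\ge3$ and are labelled by a noiseless perceptron. Widths are unrestricted at depths $L=2,3$, and at most $P^{1/4}$ at larger fixed depths. We determine the learning curve for normalized complexity $\lambda$ between $\log P$ and $P^{1/2+c}$, for some $c(N,L)>0$. The network follows the perceptron law $\epsilon\asymp(P\lambda)^{-1/2}$ until $\lambda\asymp\sqrt P$, where its error is of order $P^{-3/4}$. The error then grows as $\lambda^{(4N-7)/6}$, up to a logarithm. Around this minimum the rescaled error converges in distribution to a master curve, given by a white-noise denoising problem with an $\ell^{2/3}$ penalty. Depth changes only the scale of the two axes.

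## 1 Introduction

D'Amico, Bocchi and Negri (2025) proposed to read learning curves as functions of the model's norm. For a perceptron they compute the minimizers of the logistic loss at fixed norm $\lambda$. The error falls as $(P\lambda)^{-1/2}$ until $\lambda_{\rm opt}\asymp P$, and curves for different $P$ collapse after rescaling. Their experiments on deep networks show laws of the same form, with other exponents, when $\lambda$ is the spectral complexity of Bartlett et al. (2017). They note that a counterpart of the fixed-norm solution is missing for such networks.

That comparison changes the model and the data together, so it cannot tell which of the two changes the exponents. Here we keep the perceptron teacher and change only the student. **At fixed spectral complexity, for how long does a deep network learn like a perceptron, and what happens next?**

Section 2 defines the problem and explains the price that spectral complexity puts on a hidden unit. Section 3 states the results, which concern global minimizers in fixed dimension, for $\log P\le\lambda\le P^{1/2+c}$, with widths at most $P^{1/4}$ if $L\ge4$. The first scaling law survives with the same constant, but **it ends at $\lambda\asymp\sqrt P$**, where the network starts to overfit noiseless labels. We also obtain a **master curve common to all depths**. Section 4 discusses the scope of these results, and the appendices contain the proofs.

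**Related works.** The fixed-norm perceptron was solved by Aubin et al. (2020), and Wu et al. (2025) compare its regularization path with gradient descent. Liu et al. (2026) and Kühn et al. (2026) derive power laws in training time for softmax readouts. The latter emphasize the thin layer of examples around the decision boundary, which is also central here.

For nonlinear students, Lyu et al. (2021) prove that maximum-margin two-layer leaky ReLU networks are linear on separable samples closed under $x\mapsto-x$. Independent samples lack this symmetry. Paccolat et al. (2020) predict exponents for flat boundaries by scaling arguments. Drabik et al. (2026) solve minimum-norm ReLU classification in one dimension, and Girardin et al. (2026) obtain scaling laws for quadratic networks. None of these works constrains spectral complexity.

For that constraint, the bound of Bartlett et al. (2017) gives an error of about $P^{-1/4}$ on our task after optimizing its margin parameter. We know of no earlier matching bounds or limit law. Our limit is an infinite-dimensional relative of those found by Knight and Fu (2000) for $\ell^q$-penalized regression.

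## 2 Fixed-norm solutions of deep architectures

**Model definition.** Fix $N\ge3$ and $L\ge2$. The inputs $x_1,\dots,x_P$ are independent and uniform in the unit ball of $\mathbb R^N$, with labels $y_i=\operatorname{sign}(w^*\cdot x_i)$. The student is
$$h_0=x,\qquad h_l=(A_lh_{l-1}+b_l)_+\quad(l<L),\qquad f(x)=A_Lh_{L-1}+b_L\in\mathbb R .$$
Let $\|A\|_{2,1}$ be the sum of the Euclidean norms of the rows of $A$. The spectral complexity with zero reference matrices is
$$R=\prod_{l=1}^L\|A_l\|_{\rm op}\ \Bigg(\sum_{l=1}^L\frac{\|A_l\|_{2,1}^{2/3}}{\|A_l\|_{\rm op}^{2/3}}\Bigg)^{3/2}.$$
We sum over rows as Bartlett et al. (2017) do, whereas D'Amico et al. (2025) describe an average. Biases are not penalized.

A network is *admissible* if $R\le L^{3/2}\lambda$ and, when $L\ge4$, its hidden widths are at most $P^{1/4}$. For $L=2,3$ all finite widths are allowed. A *fixed-norm solution* is any admissible network whose loss
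$$\mathcal L(f)=\sum_{i=1}^P\ell(y_if(x_i)),\qquad \ell(m)=\log(1+e^{-m}),$$
is within $1/P$ of the infimum over admissible networks. Its test error $\epsilon$ is the probability of misclassifying a new input.

**The price of a hidden unit.** Admissible networks are $\lambda$-Lipschitz. A chain with one active unit per layer computes a perceptron of norm $\lambda$ and has $R=L^{3/2}\lambda$, which explains our normalization.

The following heuristic guides the proofs. About $n=P/\lambda$ examples lie within distance $1/\lambda$ of the boundary. An extra unit of amplitude $c\asymp n^{-1/2}$ can lower the loss by order one by fitting their fluctuations. Its incoming weight enters $R$ to first order and its outgoing weight to second order. After balancing the two, it takes a fraction $\frac32(|c|/L\lambda)^{2/3}$ of the slope of the chain. The loss then rises by order $(P/L\lambda^2)^{2/3}$, so extra units become profitable at $\lambda\asymp\sqrt{P/L}$.

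**The boundary problem.** The teacher's boundary is a unit ball $B^D$ with $D=N-1$. All $L^q$ norms refer to its uniform probability measure. A *unit* is a function $(u\cdot z+b)_+$ on $B^D$ with $|u|=1$ and $|b|\le1$. Allowing countable sums, define
$$\Omega(\psi)=\inf\Big\{\sum_j|c_j|^{2/3}:\ \psi(z)=\text{affine}+\sum_jc_j(u_j\cdot z+b_j)_+\Big\}.$$
Let $\mathcal W$ be Gaussian white noise on $L^2(B^D)$. Put $\rho=2\operatorname{vol}(B^{N-1})/\operatorname{vol}(B^N)$ and $v=\log2-\frac12$. For $s>0$ set
$$\psi_s=\operatorname*{argmin}_{\Omega(\psi)<\infty}\Big\{\tfrac12\|\psi\|_2^2-\mathcal W(\psi)+\mu(s)\,\Omega(\psi)\Big\},\qquad \mu(s)=\frac{\pi^2}{16}\Big(\frac{2\rho}{v s^2}\Big)^{2/3}.\tag{1}$$
Let $\psi_0$ be the minimizer over affine functions.

## 3 Scaling laws in learning curves of deep architectures

**Main result 1: The two branches of the learning curve.**

**Theorem 1.** *In the model of Section 2 there is $c_*(N,L)>0$ with the following property. For every $\vartheta>0$ there is $C$ such that, for all large $P$ and each $\lambda\in[\log P,\,P^{1/2+c_*}]$, with probability at least $1-\vartheta$ every fixed-norm solution satisfies*
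$$\frac1C\,\frac{M^{(N-1)/3}}{\sqrt{P\lambda}}\ \le\ \epsilon\ \le\ C\,\frac{M^{(N-1)/3}}{\sqrt{P\lambda}}\,(\log eM)^{(2N+1)/6},\qquad M=\max\Big(1,\frac{\lambda^2}{P}\Big).$$

For $\lambda\le\sqrt P$ this is the perceptron law. For larger $\lambda$ the error is $P^{-3/4}(\lambda/\sqrt P)^{(4N-7)/6}$, up to the logarithm.

**Main result 2: One master curve for all depths.**

**Theorem 2.** *For each $s\ge0$, the minimizer $\psi_s$ exists and is unique almost surely. Almost surely, $\psi_s=\psi_0$ for all sufficiently small $s$. In the model of Section 2, let $P\to\infty$ with $\lambda\ge\log P$ and $\lambda\sqrt{L/P}\to s\in[0,\infty)$. Then, for any choice of fixed-norm solutions,*
$$\sqrt{P\lambda}\ \epsilon\ \longrightarrow\ \sqrt{\rho v}\,\|\psi_s\|_1\qquad\text{in distribution.}$$

For a perceptron with a bias, the same proof involves only affine functions and gives $\psi_0$. Hidden layers therefore have no effect to leading order while $\lambda\ll\sqrt P$. For $s>0$ the theorem is the collapse
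$$\frac{P^{3/4}}{L^{1/4}}\ \epsilon\Big(\lambda=s\sqrt{P/L}\Big)\ \longrightarrow\ \Phi(s)=\sqrt{\frac{\rho v}{s}}\ \|\psi_s\|_1 .$$
The law of $\Phi(s)$ depends only on $s$ and $N$. It remains random because the dimension is fixed.

**Connection to the scaling law in the data.** By Theorem 1, the median error over the stated window is smallest at
$$\lambda_{\rm opt}\asymp P^{1/2},\qquad \epsilon_{\rm opt}\asymp P^{-3/4}.$$
D'Amico et al. (2025) divide the perceptron error by the Hebbian error, of order $P^{-1/2}$, and write $\hat\epsilon\sim\lambda^{-\gamma_1}$ and $\lambda_{\rm opt}\sim P^{\gamma_2}$. Their exponents are $(\gamma_1,\gamma_2)=(\frac12,1)$, while ours are $(\frac12,\frac12)$. Their product rule $\hat\epsilon_{\rm opt}\asymp P^{-\gamma_1\gamma_2}$ holds at this minimum.

## 4 Discussion

**Summary of results.** In the model and window considered:

- Hidden layers preserve $\gamma_1$ and halve $\gamma_2$.
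- The error rises polynomially after the minimum, although the labels are noiseless.
- Depth rescales $\lambda$ by $L^{-1/2}$ and the error by $L^{1/4}$.

**Possible implications.** The exponent $\gamma_2$ is not a property of the task alone. Here it comes from the power $2/3$ in the price of a unit. The proof also locates the overfitting: to leading order, the boundary is bent only by extra units in the first hidden layer.

**Limitations.** We study global minimizers and do not show that gradient descent follows them. The dimension is fixed, unlike in the replica calculation for perceptrons. Nothing is proved beyond $\lambda=P^{1/2+c_*}$, so a later descent is not excluded. The width restriction for $L\ge4$ is used once, in Lemma 4, to rule out networks whose slope is far below $\lambda$. We do not know whether it is necessary.

## Appendix A: Notation and entropy bounds

Rotate the teacher to the first axis and write $x=(yt,z)$ with $t\ge0$. Given all the pairs $(t_i,z_i)$, the labels are independent fair signs. Set
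$$n=P/\lambda,\qquad \tau_i=\lambda t_i,\qquad \sigma(m)=-\ell'(m)=\frac1{1+e^m},\qquad\sigma_i=\sigma(\tau_i).$$
Thus $M=\max(1,\lambda/n)$. The function $f_0(x)=\lambda yt$ is linear and admissible.

Constants in $\lesssim$ depend on $N$ and $L$. We write $\tilde O(X)$ for a quantity bounded by $C(M\log P)^CX$, with $C$ independent of $c_*$. We choose $c_*$ so small that $n\ge P^{1/3}$ and that the finitely many terms $\tilde O(P^{-a})$ below, with $a=a(N,L)>0$, tend to zero. We argue along an arbitrary sequence $\lambda(P)$ in the window, which gives the uniformity in Theorem 1. "With high probability" means with probability tending to one.

Let $H(\mathcal C,\eta)$ be the logarithm of the sup-norm covering number of $\mathcal C$ at radius $\eta\le1$. Besides standard concentration inequalities and Dudley's entropy bound, we use three results.

- **(F1)** (Siegel, 2023.) If $g/V$ is in the closed symmetric convex hull of the units, then for each $k$ some combination of $k$ units with $\sum|c_j|\le V$ is uniformly within $CVk^{-1/2-3/(2D)}$ of $g$.
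- **(F2)** (Mao et al., 2024.) Every $g$ in the Sobolev space $H^{(D+3)/2}(B^D)$ satisfies this hypothesis with $V\lesssim\|g\|_{H^{(D+3)/2}}$.
- **(F3)** (Sudakov minoration for signs; Talagrand, 2014, Chapter 5.) If $m$ vectors $u^j$ have mutual Euclidean distances at least $a$ and entries bounded by $b$, then $\mathbb E\max_j\sum_iy_iu^j_i\gtrsim\min(a\sqrt{\log m},a^2/b)$.

If $\sum|c_j|^{2/3}\le1$ and $|c_j|$ is nonincreasing, then $|c_k|\le k^{-3/2}$. Hence
$$\sum_j|c_j|\le1,\qquad\sum_{j>k}|c_j|\le|c_k|^{1/3}\le k^{-1/2}.\tag{2}$$

Let $\mathcal N_l$ consist of the functions $f-f(0)$, where $f$ is a scalar network of depth $l$ and any widths with all $\|A_j\|_{2,1}\le1$. Let $\mathcal R$ consist of the combinations of units with $\sum|c_j|^{2/3}\le1$.

**Lemma 1.** *(a) There is $p=p(N,L)<1$ such that $H(\mathcal N_l,\eta)\lesssim\eta^{-p}$ for $l\le L$. (b) $H(\mathcal R,\eta)\lesssim\eta^{-p_0}\log(e/\eta)$, where $p_0=2D/(2D+3)$.*

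*Proof.* (a) We combine chaining with Maurey's sampling, as in entropy bounds for convex hulls (Carl et al., 1999). The class $\mathcal N_1$ is bounded and finite-dimensional. Suppose that $\mathcal N_l$ has exponent $q\in(0,1)$. So does
$$\mathcal A=\{(g+b)_+-b_+:\ g\in\mathcal N_l,\ b\in\mathbb R\},$$
because it suffices to take $|b|\le1$.

A member of $\mathcal N_{l+1}$ is $\sum c_jg_j$ with $g_j\in\mathcal A$ and $c_j=\beta_jr_j$, where $\beta_j$ are the output weights and $r_j$ the row norms of the last hidden layer. By Hölder's inequality,
$$\sum|c_j|^{2/3}\le\Big(\sum\beta_j^2\Big)^{1/3}\Big(\sum r_j\Big)^{2/3}\le1.$$
All these functions are 1-Lipschitz, so it suffices to cover them on a grid of $O(\eta^{-N})$ points.

Let $I$ be piecewise constant interpolation on $O(h^{-N})$ cells of diameter at most $h$. Covering the functions $I\sum c_jg_j$ costs entropy $O(h^{-N}\log(e/\eta))$. The residuals $g-Ig$, $g\in\mathcal A$, have norm at most $h$ and entropy exponent $q$. By chaining, each residual is, up to $O(\eta)$, a sum of increments indexed by dyadic scales $e$ between $\eta$ and $h$. At scale $e$ the increments have norm $O(e)$ and belong to a set of log-cardinality $O(e^{-q})$.

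At each scale, keep the $k$ terms with the largest coefficients and replace the rest by $k$ sampled terms. By (2) and Hoeffding's inequality, some sample has error $O(ek^{-1}\sqrt{\log(3/\eta)})$ on the grid. Take $k=\lceil e\eta^{-1}\log^2(3/\eta)\rceil$ and round the coefficients. The errors sum to $O(\eta)$. Up to logarithms, the total entropy is
$$h^{-N}+\sum_e e^{1-q}/\eta\ \lesssim\ h^{-N}+h^{1-q}/\eta .$$
With $h=\eta^{1/(N+1)}$, every exponent above $1-(1-q)/(N+1)$ works for $\mathcal N_{l+1}$.

(b) Keep the $k$ largest terms and apply (F1) to the rest, using (2). This gives $2k$ units and error $O(k^{-1-3/(2D)})=O(k^{-1/p_0})$. Now round their parameters. ∎

## Appendix B: Networks close to the Lipschitz limit

For a nonconstant admissible $f$, define $\kappa\in[0,1)$ by $\operatorname{Lip}f=\lambda(1-\kappa)$ on the ball. Rescale the layers so that $f=\Pi F$ and every matrix of $F$ has operator norm one. Write $\|A_l\|_{2,1}=1+k_l$, so that $k_l\ge0$ and $k_L=0$. Then
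$$1-\kappa\ \le\ \frac\Pi\lambda\ \le\ \Big(\frac1L\sum_l(1+k_l)^{2/3}\Big)^{-3/2}.\tag{3}$$

Golowich et al. (2018) use near equality between matrix norms to extract a layer of rank nearly one. Here it isolates one neuron in every layer. Call a neuron with the largest row norm the *main neuron* of its layer, and the others *side neurons*. Let $S_l$ be the sum of the side row norms and $s_l(x)$ the vector of side activations. The main preactivations $a_l$ of $F$ satisfy
$$a_1\text{ affine},\qquad a_{l+1}=\alpha_l(a_l)_++g_l+\text{const},\qquad g_l=\beta_l\cdot s_l,\qquad a_L=F,\tag{4}$$
with $\alpha_l^2+|\beta_l|^2\le1$. Let $r_j$ be the side row norms of the first layer.

**Lemma 2.** *There is $\kappa_0>0$ such that, if $\kappa\le\kappa_0$, then $S_l$, $|\beta_l|^2$, $1-|\alpha_l|$ and $1-\Pi/\lambda$ are $O(\kappa)$, and*
$$\kappa\ \ge\ \tfrac32L^{-2/3}\sum_j|r_j\beta_{1j}|^{2/3}-O(\kappa^{3/2}).\tag{5}$$

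*Proof.* Inequality (3) gives $k_l\lesssim\kappa$ and $\Pi/\lambda\le1-k_1/L+O(\kappa^2)$. The squared row norms of $A_l$ sum to at least one, so the largest row norm is at least $1/(1+k_l)$. Thus $S_l\le2k_l$. The largest row norm is also at least $\sqrt{1-S_l^2}$, which improves this to $S_l\le k_l+O(\kappa^2)$.

Since $\operatorname{Lip}g_l\le|\beta_l|S_l$, equation (4) gives
$$1-\kappa\le\frac\Pi\lambda\Big(\prod_l|\alpha_l|+\sum_l|\beta_l|S_l\Big).$$
It follows that $1-|\alpha_l|\lesssim\kappa$ and $|\beta_l|^2\lesssim\kappa$. Substituting these bounds back yields $\kappa\ge S_1/L+|\beta_1|^2/2-O(\kappa^{3/2})$. Finally, the arithmetic–geometric mean inequality gives $r/L+\beta^2/2\ge\frac32|r\beta/L|^{2/3}$, with equality when $r=L\beta^2$. ∎

**Lemma 3.** *The functions $f-f(0)$, with $f$ admissible and $\kappa\le\bar\kappa<1$, have entropy*
$$H(\eta)\lesssim(B/\eta)^p+\log(P/\eta),\qquad B=\lambda\bar\kappa^{3/2}(1-\bar\kappa)^{2-L}.$$
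*If $L\ge4$, they also satisfy $H(\eta)\lesssim\sqrt P\log(P/\eta)$.*

*Proof.* By (3), $1+k_l\lesssim\lambda/\Pi$, so $\Pi\prod_l(1+k_l)\lesssim\lambda(1-\bar\kappa)^{2-L}$. If $\bar\kappa>\kappa_0$, Lemma 1(a) gives the first bound.

If $\bar\kappa\le\kappa_0$, Lemma 2 gives $g_l-g_l(0)\in C\bar\kappa^{3/2}\mathcal N_{l+1}$. Cover each of these functions at a radius of order $\eta/\lambda$. The other parameters of $f-f(0)$ in (4) are $\Pi$, $\nabla a_1$, the $\alpha_l$, and the values $a_l(0)$ for $l<L$. As $a_l$ is 1-Lipschitz, clipping $a_l(0)$ to $[-1,1]$ leaves its centered activation unchanged. Rounding these parameters costs $O(\log(P/\eta))$.

For the second bound, center and clip in the same way at every neuron, and round all $O(\sqrt P)$ parameters. ∎

## Appendix C: Localization of the fixed-norm solutions

Let $\delta(z)=f(0,z)$, and let $T$ denote clipping to $[-2,2]$. If $\operatorname{Lip}f\le\lambda'$, then
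$$\ell(yf(x))\ \ge\ \ell(\lambda't+y\delta(z)).\tag{6}$$
There is an absolute constant $c_0>0$ such that
$$\ell(m+u)\ \ge\ \ell(m)-\sigma(m)T(u)+2c_0\,\sigma(m)T(u)^2\qquad(m\ge0,\ u\in\mathbb R).\tag{7}$$
For $|u|\le2$ this follows from $\ell''(m+u)\asymp\sigma(m)$. For $u<-2$ it follows by monotonicity, and for $u>2$ from $\ell(m)\le(2\log2)\sigma(m)$.

**Lemma 4.** *With high probability, every fixed-norm solution satisfies*
$$n\kappa+\sum_i\sigma_iT(\delta(z_i))^2+\sum_i\big[\ell(y_if(x_i))-\ell(\tau_i+y_i\delta(z_i))\big]=\tilde O(1).$$
*Every summand is nonnegative.*

*Proof.* Chernoff bounds for the number of $t_i$ in dyadic intervals show that, with high probability and for all $1\le\lambda'\le\lambda$,
$$\sum_i(1+\lambda't_i)^3e^{-\lambda't_i/2}\lesssim P/\lambda',\qquad\sum_it_i\sigma(\lambda't_i)\asymp P/\lambda'^2.\tag{8}$$
Condition on such $(t_i,z_i)$. Integrating the second estimate gives
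$$\sum_i\ell(\lambda't_i)-\mathcal L(f_0)\gtrsim P/\lambda'-n.\tag{9}$$
With high probability both classes contain at least $P/3$ examples. Networks with $\operatorname{Lip}f\le4$ then have loss $\gtrsim P$, whereas $\mathcal L(f_0)\lesssim n$, so we may discard them.

We need an offset bound of the kind introduced by Liang et al. (2015). Let the weights $w_i\in[0,1]$ satisfy $\sum w_i\lesssim n'$, and let $\mathcal C$ have entropy $\lesssim(B/\eta)^p+d\log(P/\eta)$ with $d\ge1$. For fixed $\eta\in[1/P,1]$, with probability $1-O(1/P)$,
$$\sup_{g\in\mathcal C}\sum_iw_i\big(y_ig(z_i)-c_0g(z_i)^2\big)\lesssim(B/\eta)^p+d\log P+n'\eta^2.\tag{10}$$
To see this, approximate $g$ by $\bar g$ in an $\eta$-net, so that $g^2\ge\bar g^2/2-\eta^2$. For each $\bar g$, the exponential of $c_0\sum w_i(y_i\bar g(z_i)-c_0\bar g(z_i)^2/2)$ has mean at most one. A union bound therefore controls the net. Dudley's bound controls $\sum w_iy_i(g-\bar g)(z_i)$ by $C\eta\sqrt{n'}\,((B/\eta)^p+d\log P)^{1/2}$, which proves (10).

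Put $E_f=P/\operatorname{Lip}f-n$, so that $\kappa=E_f/(n+E_f)$. Let $E_*=K(\log P+M^{p/(1-p)})$, with $K$ to be chosen. For each $E=2^jE_*\le P$, $j\ge0$, set $n'=n+E$. Consider the class of functions $T(\delta)$ with $E_f\le2E$. Here we may restrict to $|f(0)|\le\lambda+2$. Take $\eta^2=\theta E/n'$, with $\theta$ a small constant. Lemma 3 gives
$$B/\eta\ \lesssim\ \theta^{-1/2}ME\,(n'/n)^{L-3}.$$
The right side of (10) is then at most $2\theta E$ for large $P$, by one of three arguments:

- If $L\le3$ or $E\le n$, it suffices to take $K$ large in terms of $\theta$.
- If $L\ge4$ and $n<E\le\sqrt P\log^2P$, then $n'/n=\tilde O(1)$, so $(B/\eta)^p=\tilde O(E^p)=o(E)$.
- If $L\ge4$ and $E>\sqrt P\log^2P$, use the second bound of Lemma 3, with $B=0$ and $d=\sqrt P$.

Suppose that $E\le E_f\le2E$. Apply (6), (7), (9) and (10) with $\lambda'=P/n'$ and $w_i=\sigma(\lambda't_i)$. They give $\mathcal L(f)-\mathcal L(f_0)\ge(c-C\theta)E>1$ when $\theta$ is small. A union bound over the $O(\log P)$ levels shows that every solution has $E_f<E_*$, and hence $n\kappa\le E_*$.

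Finally, use (7) and (10) with $E=E_*$ and $w_i=\sigma_i$. Since $\mathcal L(f)\le\mathcal L(f_0)+1$, the two sums in the statement are $O(E_*)$. ∎

## Appendix D: Reduction to the decision boundary

For a function $\varphi$ on $B^D$, define
$$W_P(\varphi)=\frac1{\sqrt n}\sum_i\sigma_iy_i\varphi(z_i),\qquad Q_P(\varphi)=\frac1n\sum_i\ell''(\tau_i)\varphi(z_i)^2,\qquad \bar a=\frac1n\sum_i\sigma_i\tau_i,$$
$$J_P=\tfrac12Q_P-W_P+\mu_P\Omega,\qquad\mu_P=\tfrac32\bar a\Big(\frac n{L\lambda}\Big)^{2/3}.$$
By (8), $\bar a\asymp1$. If $n\kappa$ and $\|\varphi\|_\infty$ are $\tilde O(1)$, Taylor's formula and (8) give
$$\sum_i\ell\Big((1-\kappa)\tau_i+\frac{y_i\varphi(z_i)}{\sqrt n}\Big)-\mathcal L(f_0)=\bar an\kappa-W_P(\varphi)+\tfrac12Q_P(\varphi)+\tilde O(n^{-1/2}).\tag{11}$$

Call $\varphi$ *moderate* if $\|\varphi\|_\infty+\mu_P\Omega(\varphi)\le(M\log P)^{C_0}$, for a sufficiently large fixed $C_0(N,L)$. By (2) and the equivalence of norms on affine functions,
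$$\|\varphi\|_\infty+\operatorname{Lip}\varphi\lesssim\|\varphi\|_2+\Omega(\varphi)^{3/2}.\tag{12}$$
For moderate $\varphi$ we have $\Omega(\varphi)^{3/2}=\tilde O(\lambda/n)$.

**Proposition 5.** *With high probability, each fixed-norm solution has an associated moderate function $\hat\varphi$ such that*
$$\sqrt{P\lambda}\,\epsilon=(\rho/2+o(1))\|\hat\varphi\|_1+o(1),\tag{13}$$
*and, uniformly over moderate $\varphi$,*
$$J_P(\hat\varphi)\le J_P(\varphi)+O(\|\varphi\|_2^2/\lambda^2)+o(1).\tag{14}$$

*Proof.* **The main neurons are active near the boundary.** Use coordinates $(\xi,z)$, with $\xi=\lambda yt$. By Lemma 4, all but $o(n)$ of the examples with $|\xi_i|\le3$ satisfy $f(x_i)=\xi_i+\tilde O(n^{-1/2})$. Call these examples good.

Replace every $g_l$ in (4) by $g_l(0)$, and call the resulting network $f^\flat$. By Lemma 2, this changes $f$ and each $\lambda a_l$ by $O(\lambda\kappa^{3/2})=\tilde O(n^{-1/2})$. The network $f^\flat$ is a chain of scalar affine maps and ReLUs, so it is an affine function clipped to an interval.

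With high probability, any fixed open subset of $(-3,3)\times B^D$ contains $\gtrsim n$ examples, and hence good ones. Good examples near $\xi=\pm5/2$ show that the clipping interval contains $[-2,2]$. Good examples near $N+1$ fixed affinely independent points with $|\xi|<1$ show that the coefficients of the affine function differ from those of $\xi$ by $\tilde O(n^{-1/2})$. In particular, $f$ has the correct sign wherever $|\xi|\ge1$.

On the unclipped region, each $\lambda a_l^\flat$ with $l<L$ is a nonnegative affine function of $f^\flat$ whose slope has modulus at least one. It is therefore at least $1/2$ where $|\xi|\le1$. All main neurons of $f$ are active there, and $\partial_\xi f=1+o(1)$ almost everywhere in that region.

**Only the first layer bends the boundary.** On $\xi=0$, the oscillation of $a_1$ is $\tilde O(n^{-1/2})/\lambda$ and that of $s_1$ is $O(\kappa)$. The later layers are 1-Lipschitz. For $l\ge2$, the oscillation of $\lambda g_l$ on the boundary is thus at most
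$$C\kappa^{3/2}\big(\tilde O(n^{-1/2})+\lambda\kappa\big)=\tilde O(n^{-3/2}).$$
Consequently $\delta=\hat\varphi/\sqrt n+\tilde O(n^{-3/2})$, where
$$\hat\varphi(z)=\text{affine}+\sqrt n\,\Pi\,\alpha_2\cdots\alpha_{L-1}\,g_1(0,z),\qquad\|\hat\varphi\|_\infty=\tilde O(1).$$
The units of $\hat\varphi$ have coefficients at most $\sqrt n\lambda|r_j\beta_{1j}|$ in modulus. Lemma 2 gives $\mu_P\Omega(\hat\varphi)\le\bar an\kappa+o(1)$, so $\hat\varphi$ is moderate. By (6) and (11),
$$\mathcal L(f)-\mathcal L(f_0)\ge J_P(\hat\varphi)-o(1).\tag{15}$$

The misclassified segment over $z$ has length $(1+o(1))|\delta(z)|/\lambda$, unless the surface of the ball cuts it. Such cuts affect a volume $O((\|\delta\|_\infty/\lambda)^3)=o((P\lambda)^{-1/2})$. Integrating over $z$ proves (13).

**Every moderate function can be realized.** Write $\varphi=b_0+b\cdot z+\sum c_j(u_j\cdot z+b_j)_+$, with $\sum|c_j|^{2/3}$ arbitrarily close to $\Omega(\varphi)$. Keep the $\lfloor P^{1/4}\rfloor-1$ largest terms. By (2), the discarded coefficients have total modulus $\tilde O(P^{-1/8})$. By Dudley's bound, with high probability $|W_P|\le\log P$ on all single units. The truncation therefore changes $W_P$ and $Q_P$ by $o(1)$.

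Give the first layer the main row $(1-\kappa',\,b/(\lambda\sqrt n))$ and side rows $r_j(0,u_j)$. Take $A_2=\lambda(1,\beta)$, where
$$r_j=L\beta_j^2,\qquad \lambda r_j\beta_j=c_j/\sqrt n.$$
All later matrices are the scalar $1$. With suitable biases, this network computes $(1-\kappa')\xi+\varphi(z)/\sqrt n$ for the truncated $\varphi$. Here $\sum r_j=L|\beta|^2=\tilde O(1/n)$. Since $\|A_1\|_{\rm op}$ lies between the norm of the main row and the Frobenius norm,
$$\frac R{L^{3/2}\lambda}\le1-\kappa'+\tfrac32|\beta|^2+O\Big(\frac{|b|^2}{\lambda^2n}\Big)+\tilde O(n^{-2})$$
for $\kappa'=\tilde O(1/n)$. The network is thus admissible for some $\kappa'$ with
$$\bar an\kappa'\le\mu_P\Omega(\varphi)+O(|b|^2/\lambda^2)+o(1).$$
As in (12), $|b|\lesssim\|\varphi\|_2+\tilde O(\lambda/n)$. Comparing the loss (11) of this network with (15) proves (14). ∎

We also need a law of large numbers. Partition $B^D$ into cells of side $h$. Uniformly over $g$ with $\|g\|_\infty+\operatorname{Lip}g\le1$, the sum $n^{-1}\sum\ell''(\tau_i)g(z_i)$ differs from its mean by $O(h+(nh^D)^{-1/2})$ in probability. The mean is
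$$\rho\,\mathbb E_z\Big[g(z)\Big(\tfrac12-\sigma\big(\lambda\sqrt{1-|z|^2}\big)\Big)\Big]=\tfrac\rho2\,\mathbb E_zg+O(\|g\|_\infty/\lambda^2).$$
Take $h=n^{-1/(D+2)}$ and use (12). With high probability, uniformly over moderate $\varphi$,
$$Q_P(\varphi)=(\rho/2+o(1))\|\varphi\|_2^2+o(1).\tag{16}$$
When $\lambda\ge\sqrt P$, the same argument gives
$$\frac1n\sum_i\ell''(\tau_i)|\varphi(z_i)|\lesssim\|\varphi\|_1+o(1).\tag{17}$$

## Appendix E: Proofs of the scaling laws

**Upper bound in Theorem 1.** Since $\sigma_i^2\le\ell''(\tau_i)$, the process $W_P$ is conditionally sub-Gaussian for the seminorm $Q_P^{1/2}\lesssim\|\cdot\|_\infty$. For $E\ge1$, consider the functions with $Q_P+\mu_P\Omega\le E$. Each is an affine function plus a member of $2(E/\mu_P)^{3/2}\mathcal R$, and $\mu_P^{-3/2}\lesssim M$.

Split off the $Q_P$-orthogonal projection onto affine functions, which contributes $O(\sqrt E)$ to the expected supremum of $|W_P|$. Apply Dudley's bound and Lemma 1(b) to the remainder, whose radius is at most $\sqrt E$. This gives
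$$\mathbb E\sup_{Q_P+\mu_P\Omega\le E}|W_P|\ \lesssim\ \sqrt E\,(EM)^{p_0/2}\sqrt{\log(eEM)}.\tag{18}$$
Let $E_0=M^{2D/3}(\log eM)^{(2D+3)/3}$. At $E=2^jE_0$, the ratio of (18) to $E$ is at most $C2^{-cj}$.

By (14), $J_P(\hat\varphi)\le o(1)$, so $W_P(\hat\varphi)\ge\frac12(Q_P+\mu_P\Omega)(\hat\varphi)-o(1)$. Markov's inequality, summed over dyadic levels, shows that
$$Q_P(\hat\varphi)+\mu_P\Omega(\hat\varphi)=O(E_0)\quad\text{in probability},\tag{19}$$
simultaneously for all solutions. Equations (13) and (16) now give the upper bound.

**Proof of Theorem 2.** The set $\mathcal K_C=\{\|\varphi\|_2+\Omega(\varphi)\le C\}$ is compact in the sup norm, and $\Omega$ is lower semicontinuous on it. Indeed, one can order the coefficients, pass to a subsequence on which every parameter converges, and apply (2) and Fatou's lemma. By Lemma 1(b), $\mathcal W$ has a linear version that is continuous on each $\mathcal K_C$. The argument for (19) applies to (1) as well. It places the set where the objective is nonpositive inside a random $\mathcal K_C$, so a minimizer exists.

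Uniqueness is a variant of an argument of Kim and Pollard (1990). Fix $g\in L^2$ and replace $\mathcal W$ by $\mathcal W+u\langle g,\cdot\rangle$. The minimum in (1) is finite and concave in $u$, hence differentiable for almost every $u$. By the Fubini and Cameron–Martin theorems, it is almost surely differentiable at $u=0$. All minimizers then have the same inner product with $g$. Letting $g$ range over a countable basis proves uniqueness.

For $s\le1$, all minimizers lie in one random $\mathcal K_C$. Comparing $\psi_s$ with its affine projection gives $\mu(s)\Omega(\psi_s)\le Z\,\Omega(\psi_s)^{3/2}$, where $Z<\infty$ is the supremum of $\mathcal W$ over the projections of $\mathcal R$ orthogonal to affine functions. Thus $\psi_s=\psi_0$ once $\mu(s)>Z\sqrt C$.

Now let $\lambda\sqrt{L/P}\to s>0$. We have
$$\int_0^\infty\sigma(\tau)^2d\tau=v,\qquad\int_0^\infty\tau\sigma(\tau)\,d\tau=\frac{\pi^2}{12}.$$
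Hence $\bar a\to\rho\pi^2/12$ in probability. Lindeberg's theorem gives $W_P\to\sqrt{\rho v}\,\mathcal W$ in finite-dimensional distributions, and Lemma 1(b) gives tightness on each $\mathcal K_C$. Together with (16), this shows that $J_P$ converges in law, uniformly on $\mathcal K_C$, to
$$J(\varphi)=\frac\rho4\|\varphi\|_2^2-\sqrt{\rho v}\,\mathcal W(\varphi)+\frac{\rho\pi^2}8s^{-4/3}\,\Omega(\varphi).$$
The substitution $\varphi=2\sqrt{v/\rho}\,\psi$ turns $J$ into $2v$ times the objective in (1). Its unique minimizer is $\varphi_s=2\sqrt{v/\rho}\,\psi_s$.

For any closed set $\mathcal F$, (14) and lower semicontinuity give
$$\limsup\mathbb P(\hat\varphi\in\mathcal F\cap\mathcal K_C)\le\mathbb P\Big(\inf_{\mathcal F\cap\mathcal K_C}J\le\inf_{\mathcal K_C}J\Big)\le\mathbb P(\varphi_s\in\mathcal F)+\mathbb P(\varphi_s\notin\mathcal K_C).$$
By (16) and (19), $\hat\varphi\in\mathcal K_C$ with probability arbitrarily close to one when $C$ is large. Therefore $\hat\varphi\to\varphi_s$ in law.

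If $s=0$, then $\mu_P\to\infty$ and (19) gives $\Omega(\hat\varphi)\to0$. Every limit point is affine, and (14) shows that it minimizes the first two terms of $J$ over affine functions. In both cases, (13) completes the proof. ∎

**Lower bound in Theorem 1.** By passing to subsequences, we may assume that $\lambda^2/P$ converges or tends to infinity. In the first case Theorem 2 suffices, because the affine projection of $\psi_s$ is $\psi_0$, which is almost surely nonzero.

Suppose that $M\to\infty$, so that $\mu_P\asymp M^{-2/3}$. Let $h=K_1M^{-2/3}$, with $K_1$ a large constant. In $\frac12B^D$ place $k\asymp h^{-D}$ disjoint copies of a smooth bump of radius $h$. Each takes values in $[0,1]$ and equals one on a ball of radius $h/2$.

By interpolation between integer Sobolev norms, any signed sum of these bumps has $H^{(D+3)/2}$ norm $O(h^{-(D+3)/2})$. By (F1) and (F2), it is uniformly within $1/4$ of a combination $g$ of $O(k)$ units. Hölder's inequality gives
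$$\Omega(g)\lesssim k^{1/3}h^{-(D+3)/3}\lesssim k^{2/3}/h.$$

Choose $e^{ck}$ sign patterns at mutual Hamming distance at least $k/4$. With high probability, each ball of radius $h/2$ contains $\gtrsim n/k$ points $z_i$ with $\tau_i\le1$. The corresponding vectors $(n^{-1/2}\sigma_ig(z_i))_i$ then have mutual distances $\gtrsim1$ and entries $O(n^{-1/2})$. Since $k\le n$, (F3) gives $\mathbb E\max_gW_P(g)\gtrsim\sqrt k$. By bounded differences and (8), this maximum has conditional variance $O(1)$. With high probability, some $g$ therefore has $W_P(g)\ge c\sqrt k$.

Apply (14) to the moderate function $\varphi=\hat\varphi+\zeta\sqrt k\,g$, where $\zeta>0$ is a constant. Subadditivity of $\Omega$ and (17) give
$$-o(1)\ \le\ C\zeta\sqrt k\,\big(\|\hat\varphi\|_1+o(1)\big)+C\zeta^2k-c\zeta k+C\zeta^{2/3}k/K_1 .$$
Choose $\zeta$ small and then $K_1$ large. It follows that $\|\hat\varphi\|_1\gtrsim\sqrt k\asymp M^{D/3}$, and (13) gives the lower bound. ∎
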